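\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Latent diversity of P\'olya sequences]{Asymptotic diversity of the latent partition for P\'olya sequences with finitely supported base measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A species sampling sequence with base measure $H$ can be generated by giving independent $H$-distributed labels to the blocks of a latent exchangeable partition. For the P\'olya sequence with parameter $\theta H$, we study how far the law of the sequence constrains the growth of this partition. If $H$ has infinite support, the latent partition is unique in law. Suppose instead that $H$ is supported by finitely many points, at least two, and let $a_*$ be its smallest mass. We prove that every latent partition of $n$ observations has asymptotically at least $\theta a_*\log n/|\log(1-a_*)|$ blocks, and that this bound is attained for every $\theta>0$ and every such $H$. Every logarithmic diversity above the bound, deterministic or random, is attained too. So is the growth of any exchangeable partition whose frequencies sum to one and whose number of blocks, divided by $\log n$, tends to infinity.
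\end{abstract}

\maketitle

\section{Introduction}

The Dirichlet process with parameter $\theta H$ is the best known random probability of the form
\begin{equation}\label{ssp}
P=\sum_{j\ge1}p_j\delta_{Z_j},
\end{equation}
where the $Z_j$ are i.i.d.\ with law $H$ and independent of the weights, which sum to one. A sample $(\xi_n)_{n\geq 1}$ from it is the P\'olya sequence of \citet{BM73}. In the Chinese restaurant description, the first $n$ customers occupy about $\theta\log n$ tables, and each table receives a dish drawn from $H$. When $H$ has atoms, as in hierarchical models \citep{BCR20}, several tables may receive the same dish, and the tables are not observed.

\citet{BL19} represent a sample from any random probability \eqref{ssp} by means of a latent exchangeable partition $\Pi$, the partition into tables; see also \citet{BL20,BL21}. They assume that the number of tables satisfies $|\Pi_n|/c_n\to S$, with $c_n\to\infty$. Under regularity conditions on the atoms, they show that the diversity $S$ reappears in the asymptotic number of observed clusters, provided that $H$ has a diffuse part or infinitely many atoms. For finitely supported $H$ their Proposition 6 gives a limit that involves neither $c_n$ nor $S$. We ask how much could be recovered in this case from the whole law of the sequence.

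For two labels, the uniqueness of the latent partition was studied by \citet{ST19} and \citet{BMMU20}. The latter prove uniqueness among stick-breaking models with i.i.d.\ factors when the two masses differ. They also report a general counterexample of Holroyd, which alters three weights and therefore leaves the diversity unchanged. For two equal masses they give many representations of the Dirichlet process. When $\theta=2$ these include the weights $2^{-j}$ and the excursion lengths of a Brownian bridge. Their Question 2 asks for natural alternatives to the Dirichlet weights when the masses differ.

Let $H$ have finite support, with at least two points and smallest mass $a_*$, and set
\begin{equation}\label{kappa}
\kappa=\frac{a_*}{|\log(1-a_*)|}.
\end{equation}
Every latent partition of the P\'olya sequence satisfies
\[
\liminf_n \frac{|\Pi_n|}{\log n}\ge\kappa\theta\quad\text{a.s.},
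\]
see Proposition \ref{lower}. This bound is elementary, and our main results show that it cannot be improved. Every random variable $S\ge\kappa\theta$ is the limit of $|\Pi_n|/\log n$ for some latent partition (Theorem \ref{slow}). Moreover, if $\Pi'$ is any exchangeable partition whose frequencies sum to one and $|\Pi'_n|/\log n\to\infty$ a.s., then some latent partition satisfies $|\Pi_n|\sim|\Pi'_n|$ a.s.\ (Theorem \ref{fast}). This determines all the possible latent diversities whenever $c_n/\log n$ has a limit in $[0,\infty]$ (Corollary \ref{class}).

Like Holroyd, we add to the law of the weights a signed measure that is invisible after labelling. Here infinitely many weights have to change, with probability one. We obtain the required signed measures from algebraic relations among weighted power sums, starting from a standard finiteness property \citep[Proposition 3.1]{ER16}. The resulting partitions are not explicit, but no symmetry or rationality of the masses of $H$ is needed.

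\section{Latent partitions of a P\'olya sequence}

We refer to \citet{Pit06} for exchangeable partitions $\Pi=(\Pi_n)_{n\ge1}$ of $\mathbb N$ and their frequencies. Auxiliary results are collected in the Appendix. We write $|\Pi_n|$ for the number of blocks of $\Pi_n$, and $\mathscr C_n(\Pi)$ for the index, in order of appearance, of the block containing $n$. The partition is \emph{proper} if its frequencies sum to one a.s. It has \emph{diversity} $S$ with respect to $(c_n)$ if $|\Pi_n|/c_n\to S\in(0,\infty)$ a.s.

Let $H$ be a probability on a Polish space. If $\Pi$ is proper with frequencies $(p_j)$, and $Z_1,Z_2,\dots$ are i.i.d.\ with law $H$ and independent of $\Pi$, then
\begin{equation}\label{label}
\xi_n=Z_{\mathscr C_n(\Pi)},\qquad n\ge1,
\end{equation}
has the law of a sample from \eqref{ssp} \citep[Proposition 1]{BL19}. Given $\theta>0$, we call a proper exchangeable partition \emph{latent} if \eqref{label} is a P\'olya sequence with parameter $\theta H$.

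\subsection{Constraints on the latent partition}

The first statement is a variant of Corollary 9 in \citet{Pit18}.

\begin{proposition}\label{unique}
If $H$ has infinite support, the law of the sequence \eqref{label} determines the law of $\Pi$.
\end{proposition}

\begin{proof}
Let $\pi$ be a partition of $\{1,\dots,n\}$ with blocks $\pi_1,\dots,\pi_k$. Take disjoint Borel sets $A_1,\dots,A_k$ of positive $H$-measure. Then
\[
\PP\{\xi_j\in A_c\text{ for all }c\le k,\ j\in\pi_c\}
=\sum_{\pi'}\PP\{\Pi_n=\pi'\}\prod_{c=1}^kH(A_c)^{m_c(\pi')},
\]
where $\pi'$ runs over the refinements of $\pi$, and $m_c(\pi')$ counts its blocks inside $\pi_c$. This linear system is triangular with positive diagonal.
\end{proof}

In the rest of the paper $\theta>0$ is fixed and we assume
\begin{equation}\tag{\textbf{F}}\label{F}
H=\sum_{i=1}^Ma_i\delta_{\bar x_i},\qquad 2\le M<\infty,\qquad a_*=\min_i a_i>0,
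\end{equation}
with distinct points $\bar x_i$. Since $\kappa=\int_0^1(1-a_*)^t\,dt$, we have $1/(2\log2)\le\kappa<1$.

\begin{proposition}\label{lower}
Assume \eqref{F}. There is $C=C(\theta,H)$ such that every latent partition satisfies
\[
\PP\{|\Pi_n|\le\kappa\theta\log n-x\}\le C(1-a_*)^x,\qquad n\ge1,\ x\ge0.
\]
In particular, $\liminf_n|\Pi_n|/\log n\ge\kappa\theta$ a.s.
\end{proposition}

\begin{proof}
As in \citet[Proposition 10]{Pit18}, compute in two ways the probability that $\xi_1,\dots,\xi_n$ avoid a given atom of mass $a_*$. In terms of rising factorials,
\[
\E\big[(1-a_*)^{|\Pi_n|}\big]=\frac{(\theta-\theta a_*)_n}{(\theta)_n}\le Cn^{-\theta a_*}=C(1-a_*)^{\kappa\theta\log n}.
\]
Markov's inequality gives the first claim. For the second, take $x=\eps\log n$, apply the Borel--Cantelli lemma along $n=2^k$, and use the monotonicity of $|\Pi_n|$.
\end{proof}

\subsection{Equivalent laws for the weights}

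Operations on vectors $X=(X(1),\dots,X(M))$ are coordinatewise, and $\av X=\sum_ia_iX(i)$.

A \emph{configuration} is a finite or countable multiset $\bu=\{u_j\}$ of positive numbers with finite sum $|\bu|$. The product of two finite signed measures on configurations is the image of their product measure under union. A finite signed measure $\rho$ on $(0,\infty)$ induces a measure $[\rho]$ on one-point configurations. We write $\Poi(\nu)$ for the law of the Poisson process with intensity $\nu$. If $\nu$ has finite mass $\lambda$, then
\begin{equation}\label{poisson}
\Poi(\nu)=e^{-\lambda}\sum_{j\ge0}[\nu]^j/j!.
\end{equation}

Label the points of $\bu$ independently according to $H$, and let $T(i)$ be the sum of those with label $\bar x_i$. Under a signed measure $\mu$, the distribution of the vector $T$ has Laplace transform
\[
\widehat\mu(z)=\int\prod_j\av{e^{-u_jz}}\,\mu(d\bu),\qquad z\in[0,\infty)^M.
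\]
We call $\mu$ and $\mu'$ \emph{equivalent}, and write $\mu\equiv\mu'$, if $\widehat\mu=\widehat{\mu'}$. Equivalent measures have the same total mass. Equivalence is preserved by linear combinations, by products and by rescaling the points. It is also preserved by restriction to an event depending only on $|\bu|=\sum_iT(i)$.

Let $\PD$ be the law of the configuration of the stick-breaking weights $p_j=W_j\prod_{k<j}(1-W_k)$, with $W_j$ i.i.d.\ $\mathrm{Beta}(1,\theta)$. It is also the law of the normalized points of the gamma process $\Poi(\theta u^{-1}e^{-u}du)$. Under $\PD$ the vector $T$ is Dirichlet$(\theta a_1,\dots,\theta a_M)$. Hence a proper partition is latent if and only if the law of its positive frequencies is equivalent to $\PD$.

\section{Latent partitions with logarithmic diversity}

A Poisson process with intensity $\theta\,du/u$ is a union of many independent processes with small intensity. In each of them a sum of points is usually close to its largest term. Small points then have little effect on $T$, unless the labels of all the larger points lie in a set of mass $s<1$. This event has probability $s^r$ for $r$ points, and $e^{-(1-s)L}$ for a Poisson number of points with mean $L$. The first probability is the smaller one when $r>\kappa L$. We use this margin to replace the Poisson number by $r$ and to correct the error exactly.

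Set
\[
\Sigma=\Big\{\sum_{i\in A}a_i:\ A\subsetneq\{1,\dots,M\}\Big\}\subset[0,1-a_*].
\]
Given vectors $X_1,\dots,X_n$ of independent indeterminates, let $\A$ be the real algebra generated by the moments $\av{X_1^{\alpha_1}\cdots X_n^{\alpha_n}}$. Let $J_n$ be the ideal of $\A$ generated by
\[
\av{X_k(1-X_l)F(X_1,\dots,X_n)},\qquad k<l,\quad F\text{ a real polynomial}.
\]

\begin{lemma}\label{ideal}
There is an integer $K=K(H)\geq1$ such that $Q(x)=\prod_{s\in\Sigma}(x-s)^K$ satisfies
\[
Q(\av{X_{k_1}})\cdots Q(\av{X_{k_M}})\,(1-\av{X_m})\in J_n
\]
whenever $k_1<\dots<k_M<m\le n$.
\end{lemma}

\begin{proof}
First take $M$ vectors, and let $\mathfrak a$ be the ideal of $\B=\A[X_1,\dots,X_M]$ generated by $J_M$ and $X_1,\dots,X_M$. Consider complex values of the indeterminates at which the $i$-th coordinate of every element of $\mathfrak a$ vanishes. Then $X_k(i)=0$ for all $k$. By Lemma \ref{algebra}(i), also $X_k(1-X_l)=0$ for $k<l$.

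Thus, for each $j\ne i$, at most one of $X_1(j),\dots,X_M(j)$ lies outside $\{0,1\}$. There are $M-1$ such indices $j$. Hence some $X_k$ has all its coordinates in $\{0,1\}$, and $\av{X_k}\in\Sigma$ because $X_k(i)=0$. Lemma \ref{algebra}(iii) now gives $K$ such that $\prod_{k\le M}Q(\av{X_k})\in\mathfrak a$.

Rename the vectors $X_{k_1},\dots,X_{k_M}$, multiply by $1-X_m$, and apply the $\A$-linear map $\av\cdot$. This operation sends $\mathfrak a$ into $J_n$.
\end{proof}

Write $\varpi_L(j)=e^{-L}L^j/j!$. For a polynomial $h(x)=\sum_jh_jx^j$, set
\[
\|h\|_L=\max_j|h_j|/\varpi_L(j).
\]

\begin{lemma}\label{interp}
Let $\beta>\kappa$ and $\delta>0$, and let $L$ be large enough, depending on $\beta$, $\delta$ and $H$. If $h$ is the generating function of a law supported by finitely many integers $r\ge\beta L$, there is a polynomial $\varphi$ such that $Q$ divides $h-\varphi$ and $\|\varphi\|_L\le\delta$.
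\end{lemma}

\begin{proof}
By convexity we may take $h=x^r$, and we may assume $r\ge K$. For $s\in\Sigma\setminus\{0\}$ put $j_s=\lfloor sL\rfloor$. Let $\varphi_s$ be the polynomial of degree less than $\deg Q$ whose derivatives of order less than $K$ agree with those of $x^{r-j_s}$ at $s$ and vanish at the other points of $\Sigma$. Then $Q$ divides $x^r-\varphi$, where $\varphi=\sum_{s\ne0}x^{j_s}\varphi_s$.

The coefficients of $\varphi_s$ are $O(r^Ks^{r-j_s})$. By Stirling's formula, $\varpi_L(j)\ge cL^{-1/2}e^{-(1-s)L}s^{-j_s}$ for $0\le j-j_s<\deg Q$. Since $L\le r/\beta$,
\[
\|\varphi\|_L\le Cr^{K+1}\sum_{s\in\Sigma\setminus\{0\}}\exp\Big\{-r\Big(|\log s|-\frac{1-s}\beta\Big)\Big\}.
\]
Now $(1-s)/|\log s|=\int_0^1s^t\,dt\le\kappa<\beta$. Hence the bound tends to zero as $r\to\infty$.
\end{proof}

For $\eta>0$ and $0<\ell\le\infty$, let $\nu_{\eta,\ell}$ be the measure $\eta\,du/u$ on $(e^{-\ell},1]$.

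\begin{lemma}\label{window}
Let $\gamma>\kappa\theta$ and $\eps>0$. There are $\ell\in(0,\infty)$ and a probability $\mu\equiv\Poi(\nu_{\theta,\ell})$ on finite configurations in $(e^{-\ell},1]$, under which the number of points has finite variance and mean within $\eps\ell$ of $\gamma\ell$.
\end{lemma}

\begin{proof}
Put $\beta=\gamma/\theta$ and fix $\delta\in(0,1)$.

\emph{Step 1: a polynomial identity.} By Lemma \ref{interp}, choose $L$ such that $r=\beta L$ is an integer and $Q$ divides $x^r-\varphi$ for some $\varphi$ with $\|\varphi\|_L\le1/2$. Put $B=\|x^r\|_L+3$, and take $\delta'\in(0,1/2)$ with
\begin{equation}\label{deltaprime}
2\delta'B^M\sum_{m>M}m^M2^{M+1-m}\le\delta.
\end{equation}
Fix $\beta_0\in(\kappa,1)$. Let $h_0$ be the generating function of a Poisson variable with mean $L_0$ conditioned to lie in $[\beta_0L_0,2L_0]$. Take $L_0$ so large that $\|h_0\|_{L_0}^M\le1+\delta/2$ and that $Q$ divides $h_0-\varphi_0$ for some $\varphi_0$ with $\|\varphi_0\|_{L_0}\le\delta'$. Set
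\[
(L_k,h_k,\varphi_k)=\begin{cases}(L_0,h_0,\varphi_0),&1\le k\le M,\\ (L,x^r,\varphi),&M<k\le n,\end{cases}
\qquad\lambda=\delta+\sum_{k=1}^nL_k.
\]
Here $n>M$ is chosen so large that $\lambda\ge1$ and
\begin{equation}\label{count}
[(n-M)r,\ (n-M)r+2ML_0]\subset[(\beta-\delta)\lambda,\ (\beta+\delta)\lambda].
\end{equation}
Put $g_k=h_0$ for $k\le M$. For $k>M$, let $g_k$ be the generating function of a Poisson variable with mean $L$ conditioned not to exceed $n_0$. We take $n_0$ so large that $\prod_{k=1}^n\|g_k\|_{L_k}\le1+\delta$. Each factor of this product is at least one.

Regard the polynomials with index $k$ as polynomials in a variable $x_k$. For a polynomial in $x_1,\dots,x_n$, let $\|\cdot\|$ be the largest ratio of the absolute coefficient of $\prod_kx_k^{j_k}$ to $\prod_k\varpi_{L_k}(j_k)$. For a product with one factor in each variable, this norm is the product of the norms $\|\cdot\|_{L_k}$. We have
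\[
\prod_{k=1}^nh_k-\prod_{k=1}^ng_k=\sum_{m=M+1}^n\Big(\prod_{k<m}h_k\Big)(h_m-g_m)\prod_{k>m}g_k.
\]
For $k<m$ write $h_k=\varphi_k+e_k$ and expand. Let $E$ collect the terms with at least $M$ factors $e_k$, and let $G$ collect the others, so that
\begin{equation}\label{split}
\prod_kh_k=\prod_kg_k+G+E.
\end{equation}

For given $m$, at most $m^M$ terms enter $G$. Each contains a factor $\varphi_k$ with $k\le M$, and at least $m-M-1$ further factors $\varphi_k$. The factors $e_k$ and $h_m-g_m$ have norm at most $B$. Therefore \eqref{deltaprime} gives $\|G\|\le\delta$.

On the other hand, $Q(x_k)$ divides $e_k$, and $1-x_m$ divides $h_m-g_m$. By Lemma \ref{ideal}, $E(\av{X_1},\dots,\av{X_n})\in J_n$. It is thus a finite sum of products
\begin{equation}\label{products}
\av{F_1(X_1,\dots,X_n)}\cdots\av{F_j(X_1,\dots,X_n)},
\end{equation}
where no $F_i$ has a constant term, and $F_1$ is divisible by some $X_k(1-X_l)$ with $k<l$.

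\emph{Step 2: passage to measures.} Choose continuous probability densities $f_k\le1/L_k$, $1\le k\le n$, supported by disjoint compact subintervals of $(0,\lambda)$ arranged from left to right. This is possible because $\lambda>\sum_kL_k$. All the choices made so far remain fixed.

Let $\eta>0$ be small and put $\nu=\nu_{\eta,\lambda/\eta}$. In the coordinate $v=-\eta\log u$, the measure $\nu$ is Lebesgue measure on $[0,\lambda)$. Let $\rho_k$ be the probability on $(0,\infty)$ that has density $f_k$ in this coordinate. Since $\sum_kL_k\rho_k\le\nu$, formula \eqref{poisson} gives, for every polynomial $h$,
\begin{equation}\label{dom}
\big|h([\rho_1],\dots,[\rho_n])\big|\le e^\delta\|h\|\,\Poi(\nu).
\end{equation}

For a polynomial $F$ without constant term, let $F(\rho)$ be the signed measure on $(0,\infty)$ obtained by substituting $\rho_k$ for $X_k$ and reading products as convolutions. For small $\eta$ it is supported in $(e^{-\lambda/\eta},1]$. Apply Lemma \ref{logsum} to each monomial. As $\eta\to0$, the density of $F(\rho)$ in the coordinate $v$ converges uniformly to
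\[
-\frac{d}{dv}F\big(\bar f_1(v),\dots,\bar f_n(v)\big),\qquad\text{where }\bar f_k(v)=\int_v^\infty f_k.
\]
For $k<l$ we have $\bar f_k(1-\bar f_l)=0$. In each product \eqref{products}, therefore, $|F_i(\rho)|\le C\nu$ for all $i$ and $|F_1(\rho)|\le o(1)\nu$.

Let $E_\eta$ be the sum of the corresponding measures $[F_1(\rho)]\cdots[F_j(\rho)]$. Since $\lambda$ is fixed, \eqref{poisson} shows that $|E_\eta|\le\delta\,\Poi(\nu)$ for all small $\eta$. Taking $X_k(i)=\int e^{-uz(i)}\rho_k(du)$ in \eqref{products} shows that
\[
E([\rho_1],\dots,[\rho_n])\equiv E_\eta.
\]

\emph{Step 3: positivity.} By \eqref{split}, the probability $U=\prod_kh_k([\rho_k])$ is equivalent to
\[
V=\prod_kg_k([\rho_k])+G([\rho_1],\dots,[\rho_n])+E_\eta.
\]
By \eqref{dom}, $|V|\le(e^\delta(1+2\delta)+\delta)\Poi(\nu)\le e^{4\delta}\Poi(\nu)$. Hence
\[
\mu'=e^{-4\delta}U+\big(\Poi(\nu)-e^{-4\delta}V\big)
\]
is a probability equivalent to $\Poi(\nu)$.

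The measure in parentheses is nonnegative, has mass at most $4\delta$, and is bounded by $2\Poi(\nu)$. By the Cauchy--Schwarz inequality, it contributes at most $\sqrt{8\delta(\lambda+\lambda^2)}\le4\lambda\sqrt\delta$ to the mean number of points. Under $U$ the number of points lies in the first interval of \eqref{count}. Under $\mu'$ it therefore has finite variance, and mean within $(\delta+4\beta\delta+4\sqrt\delta)\lambda$ of $\beta\lambda$.

Finally, take $\eta=\theta/m_0$ with $m_0$ a large integer, and put $\ell=\lambda/\eta$ and $\mu=(\mu')^{m_0}$. Then $\mu\equiv\Poi(\nu_{\theta,\ell})$ and $m_0\lambda=\theta\ell$. The claim follows if $\delta$ is small enough.
\end{proof}

We now use Lemma \ref{window} on successive scales.

\begin{thm}\label{slow}
Assume \eqref{F}, and let $S$ be a random variable with values in $[\kappa\theta,\infty)$. On an extension of the probability space there is a latent partition $\Pi$ such that
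\[
\frac{|\Pi_n|}{\log n}\to S\quad\text{a.s.}
\]
\end{thm}

\begin{proof}
First let $S=s$ be constant. Apply Lemma \ref{window} with $\gamma_j=(\lfloor js\rfloor+1)/j$ and $\eps=1/j$. This gives $\ell_j$, $\mu_j$ and a variance $v_j$. Construct $0=t_0<t_1<\cdots$ in stages, where stage $j$ consists of finitely many steps of length $\ell_j$. Make the stages so long that stage $j\ge2$ starts beyond $\max\{j,\,j\ell_j,\,2^jv_j/\ell_j\}$.

For each step $i$ of stage $j$, take an independent configuration with law $\mu_j$ and multiply it by $e^{-t_{i-1}}$. It has $N_i$ points, all in $(e^{-t_i},e^{-t_{i-1}}]$. By construction,
\[
\sum_i\frac{\operatorname{Var}N_i}{t_i^2}<\infty,\qquad\frac1{t_i}\sum_{k\le i}\E N_k\to s,\qquad\frac{t_{i+1}}{t_i}\to1.
\]
By Kolmogorov's strong law, the union $\bu$ of these configurations satisfies
\begin{equation}\label{lln}
\#\{j:u_j\geq e^{-t}\}\sim st\quad\text{a.s.\ as }t\to\infty.
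\end{equation}
In particular $0<|\bu|<\infty$. Multiplying the Laplace transforms shows that the law of $\bu$ is equivalent to $\Poi(\nu_{\theta,\infty})$.

We normalize as in \citet{ABT99}. Tilting $\Poi(\nu_{\theta,\infty})$ by $e^{-|\bu|}$ gives the gamma process conditioned to have no point above $1$. On $\{|\bu|\le1\}$, therefore, $T$ has density proportional to $\prod_ix_i^{\theta a_i-1}$. The same holds for our configuration, by equivalence. So this event has positive probability, and conditionally on it $T/|\bu|$ is Dirichlet$(\theta a_1,\dots,\theta a_M)$. Under the conditional law, the numbers $u_j/|\bu|$ are the frequencies of a latent partition. They still satisfy \eqref{lln}, and Proposition \ref{karlin} gives $|\Pi_n|\sim s\log n$ a.s.

The first $j$ stages depend on $s$ only through $\gamma_1,\dots,\gamma_{j+1}$, which take countably many values. The constructed law is thus measurable in $s$. For random $S$ we use it conditionally on $S$.
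\end{proof}

\section{Latent partitions with faster growth}

We next show that suitable Poisson processes, with any prescribed abundance of small points, are equivalent to signed measures on configurations of bounded cardinality. The first step is a quantitative statement about a single vector $X$ of indeterminates.

\begin{lemma}\label{poly}
There are positive integers $d,b$ and a constant $C$, depending only on $H$, with the following property. For every $m\ge0$, $\av X^m$ is a linear combination of products $\av{X^{k_1}}\cdots\av{X^{k_d}}$, with integers $k_j\ge0$, in which the absolute values of the coefficients sum to at most $C(1+m)^b$.
\end{lemma}

\begin{proof}
By Lemma \ref{algebra}(i) and (iii), some power $\av X^d$ lies in the ideal of $\A$ generated by the moments $\av{X^k}$, $k\ge2$. Taking homogeneous parts, $\av X^d$ is a linear combination of products of fewer than $d$ moments, each product having degree $d$. Substitute $\sum_{j\le d}\tau_jX^{k_j}$ for $X$ and compare the coefficients of $\tau_1\cdots\tau_d$. This expresses any product of $d$ moments as a combination of shorter products. The absolute values of the coefficients sum to at most a constant $C_0\ge1$, independent of $k_1,\dots,k_d$.

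For $F\in\A$, let $c(F)$ be the infimum of the sum of the absolute coefficients over all expressions of $F$ as a combination of products of $d$ moments, allowing $\av{X^0}=1$. A product of $k$ moments has $c\le C_0^k$. Hence $c$ is a finite seminorm, and
\begin{equation}\label{submult}
c(FF')\le C_0^{2d}c(F)c(F').
\end{equation}

Give $\Omega=\{1,\dots,M\}^M$ the product probabilities $\prod_ia_{\omega_i}$. For $n\ge1$, define a vector indexed by $\Omega$ by
\[
Y(\omega)=\Big(\sum_{i=1}^Ma_iX(\omega_i)\Big)^n.
\]
By the multinomial theorem, every moment of $Y$ is a convex combination of products of $M$ moments of $X$. Apply identity \eqref{monic} on the space $\Omega$, and denote its degree by $d'$. Its coefficients $B_j$ are fixed polynomials in the moments. By \eqref{submult}, $c(B_j(Y))$ is thus bounded uniformly in $n$. At $\omega=(1,\dots,M)$ we have $Y(\omega)=\av X^n$, so
\[
\av X^{d'n}=\sum_{j=1}^{d'}B_j(Y)\av X^{(d'-j)n}.
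\]
For $m\ge d'$, take $n=\lfloor m/d'\rfloor\ge m/(2d')$ and multiply by $\av X^{m-d'n}$. We obtain
\[
c(\av X^m)\le C_1\max\big\{c(\av X^k):\ 0\le k\le(1-1/(2d'))m\big\},
\]
with $C_1$ independent of $m$. Iterating $O(\log m)$ times proves the lemma.
\end{proof}

By a \emph{mixture} of functions we mean their integral with respect to a finite signed measure on their parameters.

\begin{lemma}\label{dust}
There are an integer $N$ and $t_*>0$, depending only on $H$, such that the function $e^{-\av w}$, $w\in[0,\infty)^M$, is a mixture of the functions
\[
\prod_{j=1}^k\av{w^{r_j}e^{-t_jw}},\qquad 1\le k\le N,\quad r_j\in\{0,\dots,N\},\quad t_j\ge t_*.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a representation with $t_j\ge0$.} For $s\in[0,1]$ put
\[
\psi(s)=\int_0^1\av{we^{-svw}}\,dv,\qquad D(s)=e^{-\psi(s)}.
\]
Then $D(0)=e^{-\av w}$, while $D(s)=\sum_m\varpi_{1/s}(m)\av{e^{-sw}}^m$ for $s>0$. By Lemma \ref{poly}, $D(s)$ is a mixture of products of $d$ factors $\av{e^{-tw}}$, $t\ge0$, and the mixing measure has total variation $O(s^{-b})$.

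The ratio $D^{(j)}/D$ is a polynomial of degree at most $j$ in the derivatives
\[
\psi^{(i)}(s)=\int_0^1(-v)^i\av{w^{i+1}e^{-svw}}\,dv,\qquad1\le i\le j.
\]
Put $N_1=d+b+1$. For $j\le b+1$, it follows that $D^{(j)}(s)$ is a mixture, with total variation $O(s^{-b})$, of products of $N_1$ factors $\av{w^re^{-tw}}$ with $r\le b+2$ and $t\ge0$. Taylor's formula
\[
D(0)=\sum_{j=0}^b\frac{(-1)^j}{j!}D^{(j)}(1)+\frac{(-1)^{b+1}}{b!}\int_0^1s^bD^{(b+1)}(s)\,ds
\]
shows that $e^{-\av w}$ is a mixture of such products. By scaling, so is $e^{-m\av w}$ for each $m\ge0$.

\emph{Step 2: moving the $t_j$ away from zero.} Take $M$ vectors of indeterminates $X_1,\dots,X_M$, with moment algebra $\A$, and set
\[
F=\prod_{i=1}^MX_i(i),\qquad I=\A\cap\sum_{k=1}^MX_k\,\A[X_1,\dots,X_M].
\]
Thus $I$ is an ideal of $\A$. Each $\Theta\in I$, viewed as a constant vector, is a finite sum $\sum_{\alpha\ne0}A_\alpha X^\alpha$, with $A_\alpha\in\A$ and $X^\alpha=\prod_kX_k^{\alpha_k}$. For every vector $Y$, therefore,
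\begin{equation}\label{absorb}
\Theta\,\av Y=\sum_{\alpha\ne0}A_\alpha\av{X^\alpha Y}.
\end{equation}

We claim that $F$ vanishes at every common complex zero of $I$. Fix values of the indeterminates with $F\ne0$. The points $(X_1(i),\dots,X_M(i))$, $i\le M$, are then nonzero. Interpolating at these points and their conjugates, choose a real polynomial $G$ that vanishes at all of them and has $G(0)=1$. Apply \eqref{monic} to the vector $G(X_1,\dots,X_M)$ and reduce modulo $X_1,\dots,X_M$. This gives
\[
1-\sum_jB_j\big(G(X_1,\dots,X_M)\big)\in I.
\]
This element equals $1$ at the chosen values, because $B_j(0)=0$. The claim follows.

By Lemma \ref{algebra}(iii) with $\B=\A[F]$, some power of $F$ lies in $I\B$. Hence some power $F^q$, $q\geq1$, is a finite sum of terms
\[
\Theta_1\cdots\Theta_{N_1}F^m,\qquad\Theta_j\in I,\quad m\ge0.
\]
Substitute $X_k=e^{-a_kw}$, so that $F=e^{-\av w}$. Expand $F^m$ by Step 1, and apply \eqref{absorb} to $\Theta_j$ and the $j$-th factor of each product. Every monomial $X^\alpha$ with $\alpha\ne0$ equals $e^{-tw}$ for some $t\ge a_*$. We thus obtain $e^{-q\av w}$ as a mixture of nonempty products of boundedly many factors $\av{w^re^{-tw}}$, with $r\le b+2$ and $t\ge a_*$. Replacing $w$ by $w/q$ completes the proof.
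\end{proof}

For a measure $\mu$ on configurations, define $\mu^\circ$ by restricting $\mu$ to $\{|\bu|\le1/2\}$ and adjoining to $\bu$ an independent $\PD$ configuration multiplied by $1-|\bu|$. For a function $f$ of the first $N$ stick-breaking weights, let $\PD_f$ be the measure
\[
A\mapsto\E\big[f(p_1,\dots,p_N)\,\mathbf 1_A(\{p_j\}_{j\geq1})\big].
\]
Put $\theta'=(N+2)/t_*$. For a configuration $\by$ with $|\by|\le1/8$, set
\[
\Lambda_\by(du)=\theta'u^{-1}e^{-8\theta'u}\,du+\sum_j\delta_{y_j}(du).
\]
Since $\int u\,\Lambda_\by(du)\le1/4$, the measure $\Poi(\Lambda_\by)^\circ$ has mass at least $1/2$.

\begin{lemma}\label{step}
There are $\eps=\eps(\theta,H)>0$ and functions $f_\by\ge0$, jointly measurable in $\by$ and their arguments, such that
\begin{equation}\label{mix}
\PD\equiv\eps\,\Poi(\Lambda_\by)^\circ+\PD_{f_\by}\qquad\text{whenever }|\by|\le1/8.
\end{equation}
\end{lemma}

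\begin{proof}
Let $\Psi(\zeta)=\int(1-e^{-u\zeta})\Lambda_\by(du)$. For $\operatorname{Re}\zeta\ge0$,
\[
|\Psi(\zeta)|\le|\zeta|/4,\qquad\operatorname{Re}\Psi(\zeta)\ge\theta'\log|1+\zeta/(8\theta')|\ge0.
\]
Hence $|\Psi(\zeta)^re^{-t\Psi(\zeta)}|\le C(1+|\zeta|)^{-2}$, uniformly in $\by$, $r\le N$ and $t\ge t_*$. By the Paley--Wiener theorem for the half-plane, $\Psi^re^{-t\Psi}$ is the Laplace transform of a function on $(0,\infty)$. Fourier inversion on the imaginary axis shows that this function is real, uniformly bounded, and jointly measurable in its argument and $(\by,r,t)$.

Apply Lemma \ref{dust} with $w(i)=\Psi(z(i))$. For $z\in(0,\infty)^M$ we get
\[
\widehat{\Poi(\Lambda_\by)}(z)=e^{-\av{\Psi(z)}}=\sum_{k=1}^N\int_{(0,\infty)^k}m_k(u_1,\dots,u_k)\prod_{j=1}^k\av{e^{-u_jz}}\,du,
\]
where the functions $m_k$ are bounded uniformly in $\by$. Let $\mu$ be the signed measure with densities $m_k$, which is finite on each set $\{|\bu|\le x\}$. The integrals converge absolutely. By uniqueness of Laplace transforms, $T$ has the same distribution under $\mu$ and under $\Poi(\Lambda_\by)$. Consequently $\mu^\circ\equiv\Poi(\Lambda_\by)^\circ$.

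Write $R_j=1-p_1-\dots-p_j$. The first $k$ stick-breaking weights have density
\[
d_k(p_1,\dots,p_k)=\frac{\theta^kR_k^{\theta-1}}{R_1\cdots R_{k-1}},
\]
which is bounded away from zero on $\{R_k\ge1/2\}$. Given these weights, the others form a $\PD$ configuration multiplied by $R_k$. Thus $\mu^\circ=\PD_g$, where
\[
g=\sum_{k=1}^N\mathbf 1\{R_k\ge1/2\}\,m_k/d_k
\]
is bounded uniformly in $\by$. Choose $\eps$ with $\eps|g|\le1$ for all $\by$, and put $f_\by=1-\eps g$.
\end{proof}

In the second term of \eqref{mix}, the weights after the $N$-th still form a rescaled $\PD$ configuration. The lemma can therefore be iterated.

\begin{thm}\label{fast}
Assume \eqref{F}. Let $\Pi'$ be a proper exchangeable partition such that $|\Pi'_n|/\log n\to\infty$ a.s. On an extension of the probability space there is a latent partition $\Pi$ such that
\[
\frac{|\Pi_n|}{|\Pi'_n|}\to1\quad\text{a.s.}
\]
\end{thm}

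\begin{proof}
We work conditionally on the ranked frequencies $p'$ of $\Pi'$, which are a.s.\ all positive. With the notation of Proposition \ref{karlin}, $|\Pi'_n|\sim\Phi_{p'}(n)$, and so $\Phi_{p'}(n)/\log n\to\infty$.

Start with a stick of length $s=1$. Given the current length $s$, let $j_0$ be the least index with $\sum_{j\ge j_0}p'_j\le s/8$, and put $\by=\{p'_j/s:j\ge j_0\}$. The right side of \eqref{mix} is a probability, written as the sum of two nonnegative measures. Select one of them according to its mass, sample from it, and multiply the result by $s$. If the first was selected, keep all the weights and stop. If the second was selected, keep the first $N$ weights and repeat with the remaining stick. All these operations are measurable in $p'$.

Each round is the last with conditional probability at least $\eps/2$. So the procedure stops a.s.\ and produces a configuration $p$ with sum one. Suppose that we interrupt it after $k$ rounds and break any remaining stick according to $\PD$. By \eqref{mix} and induction on $k$, the resulting law is equivalent to $\PD$. It is within $(1-\eps/2)^k$ of the law of $p$ in total variation. Hence the law of $p$ is equivalent to $\PD$, and a partition $\Pi$ sampled from $p$ is latent.

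The configuration $p$ consists of finitely many initial weights, a rescaled $\PD$ configuration, a rescaled gamma process, and $\chi_j$ copies of $p'_j$ for each $j\ge j_0$. Given the stick length in the last round, the gamma process and the i.i.d.\ Poisson variables $\chi_j$ of mean one are conditioned on an event of positive probability. Their almost sure properties are therefore preserved.

By the strong law for Poisson processes and Proposition \ref{karlin}, the first three parts contribute $O(\log n)$ to $\Phi_p(n)$. Moreover, $\chi_{j_0}+\dots+\chi_j\sim j$, and $1-e^{-np'_j}\in[0,1]$ decreases to zero in $j$. Summation by parts gives
\[
\sum_{j\ge j_0}\chi_j(1-e^{-np'_j})\sim\Phi_{p'}(n).
\]
Thus $|\Pi_n|\sim\Phi_p(n)\sim\Phi_{p'}(n)\sim|\Pi'_n|$ a.s.
\end{proof}

\begin{corollary}\label{class}
Assume \eqref{F}, and let $c_n>0$ satisfy $c_n/\log n\to c\in[0,\infty]$. Suppose that some proper exchangeable partition has diversity $S$ with respect to $(c_n)$. There is a latent partition whose diversity with respect to $(c_n)$ has the law of $S$ if and only if
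\[
cS\ge\kappa\theta\quad\text{a.s.}
\]
In particular, for each $\sigma\in(0,1)$, every law on $(0,\infty)$ is the law of the diversity of a latent partition with respect to $(n^\sigma)$.
\end{corollary}

\begin{proof}
Necessity is Proposition \ref{lower}. Sufficiency follows from Theorem \ref{slow} if $c<\infty$, and from Theorem \ref{fast} if $c=\infty$. For the last claim, take the frequencies $(S/(\Gamma(1-\sigma)j))^{1/\sigma}$, $j\ge j_0$, where $j_0$ is the least index for which their sum is less than one. Add one frequency to make the sum equal to one, and apply Proposition \ref{karlin}.
\end{proof}

\begin{rem}[Chinese restaurant]
Since $1/(2\log2)\le\kappa<1$, the usual seating plan never has the fewest tables under \eqref{F}. An optimal plan saves asymptotically the fraction $1-\kappa$ of them, which is always less than $28\%$. In both theorems the labelled sequence remains a P\'olya sequence conditionally on $S$, or on $p'$. So in these constructions the dishes received by the customers are independent of the diversity of the tables.
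\end{rem}

\begin{rem}
Proposition \ref{lower} holds without any regularity of $|\Pi_n|$. We do not decide whether its bound is the only restriction on the growth when $|\Pi_n|/\log n$ has no limit.
\end{rem}

\appendix
\section{}

\subsection{Weighted power sums}

Let $\Omega$ be a finite set with strictly positive probabilities, and let $\av\cdot$ denote expectation on $\Omega$. Let $X_1,\dots,X_n$ be vectors of independent indeterminates indexed by $\Omega$, and let $\R$ be the ring of real polynomials in their entries. We identify $\R$ with the constant vectors in $\R^\Omega$. As before, $\A\subset\R$ is the algebra generated by the moments $\av{X^\alpha}$. Part (ii) below is the argument of \citet[Proposition 3.1]{ER16}, where it is described as standard.

\begin{lemma}\label{algebra}
\begin{itemize}
\item[(i)] Suppose that complex vectors $X=(X_1,\dots,X_n)$ and a polynomial $F_0$ satisfy $\av{F_0(X)F(X)}=0$ for all real polynomials $F$. Then $F_0(X)=0$.
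\item[(ii)] $\R^\Omega$ is integral over $\A$. For a single vector $X$, there are $d\geq1$ and $B_j\in\A$, homogeneous of degree $j$, such that
\begin{equation}\label{monic}
X^d=\sum_{j=1}^dB_j(X)X^{d-j}.
\end{equation}
\item[(iii)] Let $\B$ be an algebra with $\A\subset\B\subset\R^\Omega$, let $\mathfrak a$ be an ideal of $\B$, and let $Y\in\B$. Suppose that, for each $\omega$, the polynomial $Y(\omega)$ vanishes at all common complex zeros of $\{Y'(\omega):Y'\in\mathfrak a\}$. Then some power of $Y$ lies in $\mathfrak a$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By linearity $F$ may be complex. Choose it equal to $1$ at one of the points $(X_1(\omega),\dots,X_n(\omega))$ and to $0$ at those different from it.

(ii) Let $n=1$. By (i), the only common complex zero of the moments $\av{X^k}$, $k\ge1$, is the origin. By the Nullstellensatz, the ideal that they generate in $\R$ contains all monomials of degree at least some $d_0$. The moments are homogeneous, so induction on the degree shows that the monomials of degree less than $d_0$ generate $\R$ as an $\A$-module. Thus $\R^\Omega$ is finite, hence integral, over $\A$. Identity \eqref{monic} is the homogeneous part of degree $d$ of a monic equation of degree $d$ for $X$. For general $n$, the algebra $\R^\Omega$ is generated by the indeterminates and by idempotents, all of which are integral over $\A$.

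(iii) By the Nullstellensatz in each coordinate, some power of $Y$ lies in $\mathfrak a\R^\Omega$. By (ii) and the lying-over theorem \citep[Theorem 5.10]{AM69}, every prime ideal of $\B$ is the intersection of $\B$ with a prime ideal of $\R^\Omega$. Hence every prime ideal of $\B$ containing $\mathfrak a$ contains $Y$, so $Y$ lies in the radical of $\mathfrak a$.
\end{proof}

\subsection{Further auxiliary results}

\begin{lemma}\label{logsum}
Let $V_1,\dots,V_k$ be independent, with continuous compactly supported densities. Then $-\eta\log\sum_je^{-V_j/\eta}$ has a density that converges uniformly, as $\eta\downarrow0$, to the density of $\min_jV_j$.
\end{lemma}

\begin{proof}
By induction it suffices to treat two independent variables $V,V'$ whose densities $f_\eta,g_\eta$ vanish outside a fixed compact set and converge uniformly to continuous functions $f,g$. A change of variables shows that the event $\{V<V'\}$ contributes
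\[
\int_{\eta\log2}^\infty g_\eta(v+t)\,\frac{f_\eta\big(v-\eta\log(1-e^{-t/\eta})\big)}{1-e^{-t/\eta}}\,dt
\]
to the density at $v$. The argument of $f_\eta$ is within $\eta\log2$ of $v$, and $1\le(1-e^{-t/\eta})^{-1}\le1+2e^{-t/\eta}$. So the integral converges uniformly to $f(v)\int_v^\infty g$. The event $\{V'<V\}$ is symmetric.
\end{proof}

For a configuration $p$, put $\Phi_p(t)=\sum_j(1-e^{-tp_j})$. The following facts go back to \citet{Karlin67}. See \citet[Lemma 1 and Propositions 2, 17 and 19]{GHP07}.

\begin{proposition}\label{karlin}
If a proper exchangeable partition $\Pi$ has a.s.\ infinitely many positive frequencies $p=(p_j)$, then $|\Pi_n|\sim\Phi_p(n)$ a.s. Moreover, for any configuration $p$, any $\gamma>0$ and any $\sigma\in(0,1)$, as $t\to\infty$,
\begin{align*}
\#\{j:p_j\ge1/t\}\sim\gamma\log t&\quad\Longrightarrow\quad\Phi_p(t)\sim\gamma\log t,\\
\#\{j:p_j\ge1/t\}\sim\gamma t^\sigma&\quad\Longrightarrow\quad\Phi_p(t)\sim\Gamma(1-\sigma)\gamma t^\sigma.
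\end{align*}
\end{proposition}

\end{document}
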